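\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par}

\newcommand{\thetaml}{\widehat{\theta}_{\mathrm{ML}}}
\newcommand{\thetamix}{\widehat{\theta}_{\mathrm{mix}}}
\newcommand{\thetadom}{\widehat{\theta}_{\mathrm{dom}}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\gain}{\mathcal{G}}

\title{Optimal Aggregation of Affine Estimators\\ That Is Never Worse Than Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularized estimator can be far better or far worse than maximum likelihood
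(ML), depending on its kernel.  An oracle that picks the best kernel from a
dictionary and mixes it optimally with ML is no worse than ML or any
candidate, but it needs the true parameter.  This paper gives a closed-form
estimator that keeps the first guarantee exactly and the second at the optimal
price.  For any Gaussian linear model with a full-rank design and any $M$
affine candidates, its mean squared error never exceeds that of ML.  It also
exceeds that of a candidate by at most twice the sum of the $O(1+\log M)$
largest singular values of that candidate's own correction matrix, and the
same holds for every mixture of a candidate with ML.  The bound is valid at
every sample size and model order, without commutation, symmetry, or
boundedness conditions.  A lower bound for every design and kernel shows that
the remainder is optimal up to a universal factor.  Since the remainder
shrinks with the candidate, the same inequality gives both the optimal
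aggregation rate in high dimension and an oracle bound at the second-order
excess mean squared error (XMSE) scale, with all data dependence inside the
expectation.
\end{abstract}

\begin{IEEEkeywords}
Aggregation, minimax estimation, oracle inequality, excess mean squared error,
kernel selection, Hardy inequality.
\end{IEEEkeywords}

\section{Introduction}

Kernel-based regularization lowers the risk of the maximum likelihood (ML)
estimator when the kernel suits the unknown system and can raise it otherwise
\cite{pillonetto2022,ju2026xmse}.  Chen and Zheng \cite{chen2026} proposed a
safeguard: mix ML with an empirical Bayes (EB) estimator, and choose the weight
and the kernel by minimizing the excess mean squared error (XMSE).  At that
scale their oracle is no worse than ML or any candidate.  Their guarantees for
the data-driven rule, however, treat the selected weight and kernel as frozen,
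and they require a fixed model order and a growing sample size.  This leaves
the underlying question open.  Can an actual estimator follow the best member
of a dictionary while \emph{never} being worse than ML?

We show that it can.  Give the candidates prior weights $p_j$, and let
$\thetamix(j,\omega)$ be the mixture of ML and candidate $j$ with weight
$\omega$.  We construct an estimator $\thetadom$ such that, for every true
parameter, every $j$, and every real $\omega$,
\begin{equation}
\label{eq:main}
  \mse(\thetadom)\le\mse(\thetamix(j,\omega))
  +2|\omega|\sum_{i\le m_j}\lambda_{j,i},
  \qquad
  m_j=333+\Bigl\lceil30\log\frac1{p_j}\Bigr\rceil .
\end{equation}
Here $\lambda_{j,1}\ge\lambda_{j,2}\ge\cdots$ are the singular values of the
correction that candidate $j$ applies to ML, as defined in
Section~\ref{sec:setup}.  At $\omega=0$ the remainder vanishes, so
$\thetadom$ is no worse than ML.  At $\omega=1$, \eqref{eq:main} is an oracle
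inequality with leading constant one.

The paper makes four contributions.
\begin{enumerate}
  \item We construct $\thetadom$ in closed form and prove \eqref{eq:main} for
  arbitrary affine candidates.  Exact domination of ML is therefore compatible
  with the optimal rate of aggregation.
  \item We obtain \eqref{eq:main} from a pointwise inequality for Stein's
  unbiased risk estimate.  Its proof introduces a correction term for
  noncommuting candidates and weights that charge each candidate at its own
  scale.
  \item We prove a lower bound that matches the remainder, up to a universal
  factor, for every design and every kernel.
  \item We deduce an XMSE-scale oracle bound for the fully data-dependent
  estimator, and extend \eqref{eq:main} to continuous kernel hyperparameters.
\end{enumerate}

\section{Related Work}

Domination of ML begins with James and Stein \cite{james1961,stein1981}.  For
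unequal variances and a single Gaussian prior, Berger \cite{berger1982} and Tan
\cite{tan2015} constructed minimax estimators with nearly optimal Bayes risk.
Tan's excess Bayes risk is at most the sum of the four largest coordinatewise
Bayes gains.  Our single-candidate building block, and the idea of flattening
its leading eigenvalues, come from this line.  George \cite{george1986}
combined several shrinkage targets while preserving minimaxity, without an
oracle inequality.  Domination is also known for Mallows averaging of suitably
grouped nested models \cite{hansen2014,zhang2016}.

Aggregation theory supplies oracle inequalities with a remainder of order
$\sigma^2\log M$, which is optimal \cite{tsybakov2003}.  Exponential weighting
attains it for projections \cite{leung2006}, and for affine estimators under
structural conditions such as commutation \cite{dalalyan2012}.  We follow
\cite{george1986,leung2006} in applying Stein's identity to smoothly weighted
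mixtures.  The closest general result is due to Bellec
\cite[Thm.~5.1]{bellec2018}.  For white noise and affine candidates with
operator norm at most one, it gives the remainder $60\sigma^2\log(1/p_j)$.
Ordered families are treated in \cite{bellec2020}, and convex and linear
aggregation in \cite{peng2026}.  These bounds do not yield domination.  If ML
is added to the dictionary with a fixed prior weight, they allow an excess over
ML of order $N^{-1}$ in parameter risk.  At a fixed model order, the entire
benefit of regularization is of order $N^{-2}$.

That second-order scale is the subject of \cite{ju2026xmse,chen2026} and of
\cite{ju2026bayes}, which designs Bayes estimators with the same XMSE as EB.
The benchmark used here is the one formulated in \cite{chen2026}.  Two other
ideas influenced the proof.  Regret proportional to the scale of the comparator
is a goal of multi-scale online learning \cite{bubeck2017,foster2017}.  Paying
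for a partition of unity through its Fisher information is the localization
method for Schr\"odinger operators, used for multipolar Hardy inequalities in
\cite{bosi2008}.

\section{Problem Setup}
\label{sec:setup}

Let
\[
  Y=\Phi\theta_0+E,\qquad E\sim\mathcal N(0,\sigma^2I_N),
\]
where $\sigma^2$ is known and $\Phi\in\mathbb R^{N\times n}$ is a fixed matrix
of rank $n$.  Then $\thetaml\sim\mathcal N(\theta_0,W)$ with
$W=\sigma^2(\Phi^\top\Phi)^{-1}$.  We write $\|\cdot\|$ for the Euclidean and
spectral norms, and
$\mse(\widehat\theta)=\E\|\widehat\theta-\theta_0\|^2$.  Other positive
definite quadratic losses, including prediction loss, reduce to this one by a
linear change of parameter.  The ML estimator is minimax, with constant risk
$\Tr W$.

We work with the statistic $y=W^{-1}\thetaml=\Phi^\top Y/\sigma^2$.  A
dictionary consists of estimators
\[
  \widehat\theta_j=\thetaml-(A_jy-c_j),\qquad j=1,\ldots,M,
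\]
with deterministic $A_j\in\mathbb R^{n\times n}$ and $c_j\in\mathbb R^n$,
together with weights $p_j>0$ satisfying $\sum_jp_j\le1$.  Every affine
function of $\thetaml$ has this form.  The regularized estimator with kernel
matrix $P\succ0$ and prior mean $b$ has correction matrix and offset
\begin{equation}
\label{eq:kernel}
  A(P)=W(P+W)^{-1}W\preceq W,\qquad c=A(P)W^{-1}b.
\end{equation}
Let $\lambda_{j,1}\ge\cdots\ge\lambda_{j,n}$ be the singular values of $A_j$,
and set $\lambda_{j,i}=0$ for $i>n$.  With $m_j$ as in \eqref{eq:main}, put
\[
  \tau_j=\sum_{i>m_j}\lambda_{j,i}.
\]
The mixture $\thetamix(j,\omega)=\thetaml+\omega(\widehat\theta_j-\thetaml)$
has risk
\begin{equation}
\label{eq:mixrisk}
  \mse(\thetamix(j,\omega))
  =\Tr W-2\omega\Tr A_j+\omega^2\,\E\|A_jy-c_j\|^2 .
\end{equation}

For a vector field $v$ on $\mathbb R^n$ with Jacobian $Dv$, define its
\emph{gain} by
\[
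  \gain(v)=2\dv v-\|v\|^2 .
\]
If $v$ is weakly differentiable and $\E\|v(y)\|^2+\E\|Dv(y)\|<\infty$, Stein's
identity \cite{stein1981} gives
$\E[(\thetaml-\theta_0)^\top v(y)]=\E\dv v(y)$.  Hence
\begin{equation}
\label{eq:stein}
  \mse(\thetaml-v(y))=\Tr W-\E\,\gain(v)(y).
\end{equation}

\section{Dominating Mixed Estimator}
\label{sec:estimator}

Discard the candidates with $\tau_j=0$.  If none remains, set $v=0$ and
$\thetadom=\thetaml$.  Otherwise let $M$ count the remaining candidates and
proceed as follows.

\begin{enumerate}
\item \emph{Normalize.}  Let $o_{j,1},\ldots,o_{j,n}$ be orthonormal right
singular vectors of $A_j$.  Put $Z_j=\tau_j+(m_j-3)\lambda_{j,m_j}$ and
\[
  R_j=\frac1{Z_j}\sum_{i>3}\min\{\lambda_{j,i},\lambda_{j,m_j}\}\,
  o_{j,i}o_{j,i}^\top,\qquad
  \Pi_j=\sum_{i\le3}o_{j,i}o_{j,i}^\top,\qquad
  \varepsilon_j=\frac{\lambda_{j,m_j}}{Z_j}.
\]
Then
\begin{equation}
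\label{eq:normal}
  \Tr R_j=1,\qquad 0\preceq R_j\preceq\varepsilon_jI,\qquad
  R_j\Pi_j=0,\qquad 0<\varepsilon_j\le1/330.
\end{equation}
Number the candidates so that $\varepsilon_1\le\cdots\le\varepsilon_M$, and set
$\delta_j=60\varepsilon_j<1/5$.

\item \emph{Score.}  Let $z_j=y-A_j^+c_j$, where $A_j^+$ is the pseudoinverse.
Define
\[
  v_j=\frac{R_jz_j}{\|R_jz_j\|^2},\qquad
  h_j=\frac{\Pi_jz_j}{\|\Pi_jz_j\|^2},\qquad
  G_j=\|v_j\|^2,\qquad
  g_j=\frac1{\|R_jz_j\|^2+\varepsilon_j^2\|\Pi_jz_j\|^2}\le G_j,
\]
and $U_j=\log g_j-2(m_j-3)\varepsilon_j$.

\item \emph{Weight.}  Set $\mu_1=U_1$ and $a_1=1$.  For $j=2,\ldots,M$, set
\[
  x_j=\frac{U_j-\mu_{j-1}}{\delta_j},\qquad
  a_j=\frac{e^{x_j}}{1+e^{x_j}},\qquad
  \mu_j=\mu_{j-1}+\delta_j\{\log(1+e^{x_j})+a_j\}.
\]
Let $F_j=\prod_{l>j}(1-a_l)$, so that $F_0=0$ and $F_M=1$.  Define
\[
  w_j=F_j-F_{j-1}=a_jF_j,\qquad
  \nu_{jk}=(F_k^2-F_{k-1}^2)\Bigl(\frac1{F_{j-1}}-\frac1{F_j}\Bigr)
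  \quad(1\le k<j).
\]

\item \emph{Mix and correct.}  For $k<j$, put
\[
  T_{jk}=\frac{R_j-R_k}{\varepsilon_j},\qquad
  d_{jk}=v_j-v_k,\qquad
  e_{jk}=T_{jk}\frac{v_j+v_k}2,\qquad
  f_{jk}=d_{jk}-\frac{e_{jk}}2 .
\]
The matrix $T_{jk}$ is symmetric, and $\|T_{jk}\|\le1$.  Define
\[
  \bar v=\sum_jw_jv_j,\qquad
  u=\bar v+\frac1{100}\sum_{k<j}\nu_{jk}T_{jk}f_{jk}.
\]

\item \emph{Return.}  With $\bar\Pi=\sum_jp_j\Pi_j$, set
\[
  v=(I-\bar\Pi)u+\sum_jp_jh_j,\qquad \thetadom=\thetaml-v(y).
\]
\end{enumerate}

All these quantities are smooth in $y$ outside the set $\mathcal S$ on which
some $R_jz_j$ or $\Pi_jz_j$ vanishes.  This set is a finite union of affine
subspaces of codimension at least three, and we put $v=0$ on it.  After the
singular value decompositions, the computation takes $O(M^2n^2)$ operations.

\section{Main Results}

The argument has three layers.  Lemma~\ref{lem:weights} shows that the weights
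track the best score up to an entropy term, and bounds their derivatives.
Lemma~\ref{lem:gain} shows that the spread of the $v_j$, together with the
correction in Step~4, pays for those derivatives.
Theorem~\ref{thm:pointwise} uses the three-dimensional James--Stein fields
$h_j$ to pay for the entropy term.  The risk bound and its converse follow.
All pointwise statements are for $y\notin\mathcal S$, and $\sum_{k<j}$ runs
over both indices unless stated otherwise.

\begin{lemma}[Multi-scale weights]
\label{lem:weights}
Let $J=\sum_j\|\nabla w_j\|^2/w_j$.  Then
\begin{enumerate}
\item[(a)] $\sum_{k:k<j}\nu_{jk}\le w_j$ for each $j$, and
$\sum_{j:j>k}\nu_{jk}\le2w_k$ for each $k$;
\item[(b)] $J\le\sum_{k<j}\nu_{jk}\|\nabla U_j-\nabla U_k\|^2/\delta_j^2$ and
$\sum_{k<j}\|\nabla\nu_{jk}\|^2/\nu_{jk}\le4J$;
\item[(c)] $\max_jU_j\le\sum_jw_j\{U_j+\delta_j(2+\log(1/w_j))\}$.
\end{enumerate}
\end{lemma}

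\begin{proof}
(a) The two sums telescope to $w_jF_{j-1}/F_j$ and
$w_k(F_k+F_{k-1})(1/F_k-1)$, respectively.

(b) We use the chain rule for Fisher information.  Suppose an outcome is
generated by successive coin tosses whose probabilities depend on $y$.  Then
the sum of $\|\nabla\Pr\|^2/\Pr$ over outcomes equals the expected sum of
$\|\nabla\alpha\|^2/\{\alpha(1-\alpha)\}$ over the coins tossed, where $\alpha$
is the success probability of a coin.  This holds because the scores of
successive tosses are martingale differences.

Run through $l=M,\ldots,2$, stopping at $l$ with probability $a_l$, and stop at
$1$ otherwise.  The stopping index has law $w$, and coin $l$ is tossed with
probability $F_l$.  Therefore
\[
  J=\sum_{l\ge2}J_l,\qquad J_l=F_la_l(1-a_l)\|\nabla x_l\|^2 .
\]
Differentiating the recursion gives
$\nabla\mu_j=(1-a_j)^2\nabla\mu_{j-1}+\{1-(1-a_j)^2\}\nabla U_j$.  Since
$1-a_j=F_{j-1}/F_j$, it follows that
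\[
  \nabla\mu_{j-1}=\sum_{k:k<j}\frac{F_k^2-F_{k-1}^2}{F_{j-1}^2}\nabla U_k,
  \qquad
  \nu_{jk}=w_j(1-a_j)\frac{F_k^2-F_{k-1}^2}{F_{j-1}^2}.
\]
Jensen's inequality, applied to
$\delta_j\nabla x_j=\nabla U_j-\nabla\mu_{j-1}$, proves the first bound.

For the second, extend the experiment.  After a stop at $j\ge2$, toss a coin
with success probability $1-a_j$.  On success, run through $l=j-1,\ldots,2$,
passing $l$ with probability $(1-a_l)^2$.  Let $k$ be the first index not
passed, with $k=1$ if all are passed.  The outcome $(j,k)$ has probability
$\nu_{jk}$.  The first run contributes $J$ to the information, and the extra
coin contributes at most $J$.  In the last run, coin $l$ is tossed with
probability $\sum_{j>l}\sum_{k\le l}\nu_{jk}=F_l(1-F_l)\le F_l$, and its
information is
\[
  \frac{4a_l(1-a_l)^2}{2-a_l}\|\nabla x_l\|^2
  \le2a_l(1-a_l)\|\nabla x_l\|^2 .
\]
That run contributes at most $2J$, so the total is at most $4J$.

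(c) Since $\log(1+e^x)\ge\max\{0,x\}$, we have $\mu_M\ge\max_jU_j$.  Let
$\Delta_j=F_j\mu_j-\sum_{k\le j}w_kU_k$.  Then $\Delta_1=0$, and for $j\ge2$,
\begin{align*}
  \Delta_j-\Delta_{j-1}
  &=F_j\delta_j\{\log(1+e^{x_j})-a_jx_j+a_j\}\\
  &=F_j\delta_j\{-a_j\log a_j-(1-a_j)\log(1-a_j)+a_j\}
  \le w_j\delta_j\{2+\log(1/a_j)\}.
\end{align*}
Sum over $j$ and use $a_j\ge w_j$.
\end{proof}

\begin{lemma}[Gain of the corrected mixture]
\label{lem:gain}
Let $\Gamma_j=(G_j+g_j)/2-11\varepsilon_jG_j$.  Then
\[
  \gain(v)\ge\sum_jw_j\Gamma_j+\sum_jp_j\|h_j\|^2 .
\]
\end{lemma}

\begin{proof}
For an array indexed by pairs, write
$\|d\|_\nu^2=\sum_{k<j}\nu_{jk}\|d_{jk}\|^2$.  Define $s,t,r,\Lambda\ge0$ by
\[
  s^2=\sum_jw_j\|v_j-\bar v\|^2,\qquad
  t=\frac{\|e\|_\nu}{10},\qquad
  r^2=\sum_jw_j(G_j-g_j),\qquad
  \Lambda=\sum_jw_j\varepsilon_jG_j .
\]
Lemma~\ref{lem:weights}(a), the triangle inequality, and $1+\sqrt2<2.42$ give
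\begin{equation}
\label{eq:norms}
  \|d\|_\nu\le2.42s,\qquad
  \Bigl\|\frac{v_j+v_k}2-\bar v\Bigr\|_\nu\le1.21s,\qquad
  \|f\|_\nu\le2.42s+5t.
\end{equation}
The same lemma gives $\sum_{k<j}\nu_{jk}\le1$ and
$\sum_{k<j}\nu_{jk}(\varepsilon_jG_j+\varepsilon_kG_k)\le3\Lambda$.

\emph{Step 1: one candidate.}
Direct differentiation gives $Dv_j=(G_jI-2v_jv_j^\top)R_j$.  The first factor
is $G_j$ times a reflection.  By \eqref{eq:normal},
\begin{equation}
\label{eq:single}
  \|Dv_j\|\le\varepsilon_jG_j,\qquad
  \gain(v_j)\ge(1-4\varepsilon_j)G_j .
\end{equation}
Next,
\[
  \nabla U_j+2R_jv_j=2(G_j-g_j)R_j^2z_j-2g_j\varepsilon_j^2\Pi_jz_j .
\]
The two terms on the right are orthogonal.  Moreover,
$\|R_j^2z_j\|^2\le\varepsilon_j^2/G_j$ and
$\varepsilon_j^2\|\Pi_jz_j\|^2=1/g_j-1/G_j$.  Hence
\begin{equation}
\label{eq:score}
  \|\nabla U_j+2R_jv_j\|^2\le4\varepsilon_j^2(G_j-g_j).
\end{equation}

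\emph{Step 2: one pair.}
Fix $k<j$ and drop the subscripts on $T,d,e,f$.  Put $\bar R=(R_j+R_k)/2$ and
$\bar G=(G_j+G_k)/2$.  Then $\|\bar R\|\le\varepsilon_j$ and
$\|\bar R\|_F^2\le\|\bar R\|\Tr\bar R\le\varepsilon_j$.  Since
$R_jv_j-R_kv_k=\varepsilon_je+\bar Rd$, inequality \eqref{eq:score} yields
\[
  \|\nabla U_j-\nabla U_k\|
  \le2\varepsilon_j\bigl(\|e\|+\|d\|+\sqrt{G_j-g_j}+\sqrt{G_k-g_k}\bigr).
\]
Inserting this bound for every pair in Lemma~\ref{lem:weights}(b) gives
\begin{equation}
\label{eq:J}
  \sqrt J\le(10t+2.42s+2.42r)/30 .
\end{equation}

Now $Tf=(T-T^2/4)v_j-(T+T^2/4)v_k$, and both matrices have norm at most $5/4$.
Thus $\|D(Tf)\|\le\frac54(\varepsilon_jG_j+\varepsilon_kG_k)$.  Bounding the
rank-one parts of $Dv_j$ and $Dv_k$, we also get
\[
  \dv(Tf)\ge\Tr\{T(G_jR_j-G_kR_k)\}-\tfrac14\Tr\{T^2(G_jR_j+G_kR_k)\}
  -\tfrac52(\varepsilon_jG_j+\varepsilon_kG_k).
\]
Let $X=(\varepsilon_j\bar G)^{1/2}\|T\|_F$.  The first trace equals
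$X^2+(G_j-G_k)\Tr(T\bar R)$.  We have
$|G_j-G_k|\le\|d\|(\|v_j\|+\|v_k\|)\le2\|d\|\bar G^{1/2}$ and
$|\Tr(T\bar R)|\le\varepsilon_j^{1/2}\|T\|_F$, so this trace is at least
$X^2-2\|d\|X$.  The second trace is at most $2X^2$.  Because
$X^2/2-2\|d\|X\ge-2\|d\|^2$, we obtain
\begin{equation}
\label{eq:pair}
  \dv(Tf)\ge-2\|d\|^2-\tfrac52(\varepsilon_jG_j+\varepsilon_kG_k).
\end{equation}

\emph{Step 3: assembling the field.}
We can write
\[
  v=\sum_jp_j\{(I-\Pi_j)u+h_j\}+\Bigl(1-\sum_jp_j\Bigr)u .
\]
Here $h_j$ lies in the range of $\Pi_j$, so convexity gives
$\|v\|^2\le\|u\|^2+\sum_jp_j\|h_j\|^2$.  Since $\Pi_j$ has rank three,
$\dv h_j=\|h_j\|^2$.  Therefore
\begin{equation}
\label{eq:split}
  \gain(v)\ge2\dv\{(I-\bar\Pi)u\}-\|u\|^2+\sum_jp_j\|h_j\|^2 .
\end{equation}

Expand the divergence by the product rule.  As $\sum_j\nabla w_j=0$, the terms
in which a weight is differentiated are
\[
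  2\sum_j\nabla w_j^\top(I-\bar\Pi)(v_j-\bar v)
  +0.02\sum_{k<j}\nabla\nu_{jk}^\top(I-\bar\Pi)T_{jk}f_{jk}.
\]
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:weights}(b), and
$0\preceq\bar\Pi\preceq I$, they total at least $-Q_2$, where
\[
  Q_2=2\sqrt J\,(s+0.02\|f\|_\nu).
\]
In the remaining terms, $\Tr\bar\Pi\le3$ and the Jacobian bounds show that the
part containing $\bar\Pi$ is at most
$6(\Lambda+0.01\cdot\frac54\cdot3\Lambda)=6.225\Lambda$ in absolute value.  By
\eqref{eq:pair}, the part not containing $\bar\Pi$ is at least
$2\sum_jw_j\dv v_j-0.04\|d\|_\nu^2-0.15\Lambda$.

Next expand $\|u\|^2$ around $\bar v$.  By \eqref{eq:single},
\[
  2\sum_jw_j\dv v_j-\|\bar v\|^2
  =\sum_jw_j\gain(v_j)+s^2\ge\sum_jw_jG_j-4\Lambda+s^2 .
\]
For the cross term, each pair satisfies
\[
  \bar v^\top Tf=e^\top d-\tfrac12\|e\|^2
  -\Bigl(\frac{v_j+v_k}2-\bar v\Bigr)^{\!\top}Tf .
\]
Finally, $\|u-\bar v\|^2\le10^{-4}\|f\|_\nu^2$.  Substituting these estimates
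into \eqref{eq:split}, and using $6.225+0.15+4<11$, gives
\begin{equation}
\label{eq:collect}
  \gain(v)\ge\sum_jw_jG_j-11\Lambda+\sum_jp_j\|h_j\|^2+Q_1-Q_2,
\end{equation}
where
\[
  Q_1=s^2-0.04\|d\|_\nu^2+0.01\|e\|_\nu^2-0.02\|e\|_\nu\|d\|_\nu
  -0.0242\,s\|f\|_\nu-10^{-4}\|f\|_\nu^2 .
\]

\emph{Step 4: the quadratic form.}
By \eqref{eq:norms},
\[
  Q_1\ge0.70s^2-0.61st+0.99t^2 .
\]
Put $q=1.05s+0.1t$, so that $s+0.02\|f\|_\nu\le q$.  By \eqref{eq:J} and
$2.42rq/15\le r^2/2+0.014q^2$,
\[
  Q_2\le\frac{(10t+2.42s)q}{15}+0.014q^2+\frac{r^2}2
  \le0.19s^2+0.72st+0.07t^2+\frac{r^2}2 .
\]
Since $1.33^2<4\cdot0.51\cdot0.92$, the form $0.51s^2-1.33st+0.92t^2$ is
nonnegative.  Thus $Q_1-Q_2\ge-r^2/2$, and \eqref{eq:collect} gives the claim.
\end{proof}

\begin{theorem}[Pointwise oracle inequality]
\label{thm:pointwise}
For every $y\notin\mathcal S$,
\[
  \gain(v)(y)\ge\max_j\frac{\tau_j^2}{\|A_jy-c_j\|^2}.
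\]
\end{theorem}

\begin{proof}
Let $\xi_j=\varepsilon_jg_j\|\Pi_jz_j\|^2>0$.  Then
$g_j/G_j=1-\varepsilon_j\xi_j$ and $\|h_j\|^2/\delta_j=g_j/(60\xi_j)$.  Since
$22\varepsilon_j\le1/15$,
\[
  \Gamma_j\ge(1-22\varepsilon_j)\sqrt{G_jg_j}
  \ge g_j\exp(\varepsilon_j\xi_j/2-24\varepsilon_j)>0 .
\]
Lemma~\ref{lem:gain} implies
\[
  \gain(v)\ge\sum_jw_j(1-\delta_j)\,\Gamma_j
  +\sum_jw_j\delta_j\,\frac{p_j\|h_j\|^2}{w_j\delta_j}.
\]
The numbers $w_j(1-\delta_j)$ and $w_j\delta_j$ together form a probability
vector.  Concavity of the logarithm and $\delta_j=60\varepsilon_j<1/5$ give
\[
  \log\gain(v)\ge\sum_jw_j\Bigl[\log g_j+\delta_j\Bigl\{
  \frac{\xi_j}{150}-\log(60\xi_j)-0.4+\log\frac{p_j}{w_j}\Bigr\}\Bigr].
\]
For all $\xi>0$, we have $\xi/150-\log(60\xi)-0.4\ge0.6-\log9000>-9$.  The
choice of $m_j$ gives $\log g_j\ge U_j+\delta_j\{11+\log(1/p_j)\}$.  Therefore,
by Lemma~\ref{lem:weights}(c),
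\[
  \log\gain(v)\ge\sum_jw_j\{U_j+\delta_j(2+\log(1/w_j))\}\ge\max_jU_j .
\]

It remains to bound $U_j$.  The vector $A_jz_j$ is the orthogonal projection of
$A_jy-c_j$ onto the range of $A_j$, so
\[
  Z_j^2/g_j=\sum_i\min\{\lambda_{j,i},\lambda_{j,m_j}\}^2(o_{j,i}^\top z_j)^2
  \le\|A_jz_j\|^2\le\|A_jy-c_j\|^2 .
\]
Also $e^{-(m_j-3)\varepsilon_j}\ge1-(m_j-3)\varepsilon_j=\tau_j/Z_j$.  Hence
$e^{U_j}\ge\tau_j^2/\|A_jy-c_j\|^2$.
\end{proof}

\begin{theorem}[Domination and finite-sample oracle inequality]
\label{thm:main}
For every design, dictionary, and $\theta_0\in\mathbb R^n$,
\begin{equation}
\label{eq:gain}
  \mse(\thetadom)\le\mse(\thetaml)
  -\max_j\frac{\tau_j^2}{\E\|A_jy-c_j\|^2},
\end{equation}
where a term with $\tau_j=0$ is read as zero.  In particular, $\thetadom$ is
minimax, and its risk is strictly below that of ML at every $\theta_0$ if some
$\tau_j>0$.  Moreover, \eqref{eq:main} holds for every candidate, discarded or
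not, and every $\omega\in\mathbb R$.
\end{theorem}

\begin{proof}
If all candidates are discarded, \eqref{eq:gain} is trivial.  Otherwise let
$\ell(y)$ be the distance from $y$ to $\mathcal S$.  The fields $v_j$ and $h_j$
are $O(1/\ell)$, and their Jacobians are $O(1/\ell^2)$.  By \eqref{eq:J} and
Lemma~\ref{lem:weights}(b), the gradients of $w_j$ and $\nu_{jk}$ are
$O(1/\ell)$.  Thus $\|v\|^2+\|Dv\|=O(1/\ell^2)$.  This is integrable under the
law of $y$, because the subspaces forming $\mathcal S$ have codimension at
least three.  Almost every line parallel to a coordinate axis misses
$\mathcal S$, so $v$ is weakly differentiable.  Now \eqref{eq:stein},
Theorem~\ref{thm:pointwise}, and Jensen's inequality give \eqref{eq:gain}.

For any $j$ and $\omega$,
\[
  -\frac{\tau_j^2}{\E\|A_jy-c_j\|^2}
  \le\omega^2\,\E\|A_jy-c_j\|^2-2|\omega|\tau_j .
\]
Combining this with \eqref{eq:mixrisk} and
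$\omega\Tr A_j\le|\omega|\sum_i\lambda_{j,i}$ proves \eqref{eq:main}.
\end{proof}

\begin{remark}[Size of the remainder]
For kernel candidates and $|\omega|\le1$, \eqref{eq:kernel} bounds the
remainder by $2m_j\|W\|$.  With uniform weights and $\Phi^\top\Phi/N$ bounded
below, this is $O(\sigma^2(1+\log M)/N)$, however $n$ and $M$ grow.  If
$W=\sigma^2I$ and the candidates are symmetric smoothers with spectrum in
$[0,1]$, the remainder is at most $\sigma^2\{60\log(1/p_j)+668\}$.  This
recovers the risk bound implied by \cite{bellec2018}, up to the additive
constant, with an estimator that is also exactly minimax.
\end{remark}

\begin{remark}[A maximal Hardy inequality]
For $\varphi\in C_c^\infty(\mathbb R^n)$, expand
$\int\|2\nabla\varphi+\varphi v\|^2\ge0$ and integrate by parts.
Theorem~\ref{thm:pointwise} then gives
\[
  \int\max_j\frac{\tau_j^2}{\|A_jy-c_j\|^2}\,\varphi^2\,dy
  \le4\int\|\nabla\varphi\|^2\,dy .
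\]
For the single matrix $A=I$, the classical sharp numerator is $(n-2)^2$.
Taking a maximum over $M$ arbitrary anisotropic potentials thus costs only
$O(1+\log M)$ dimensions.
\end{remark}

The next result shows that the form of the remainder is forced, even for
estimators that are allowed to be worse than ML.

\begin{theorem}[Lower bound for every design and kernel]
\label{thm:lower}
Fix $W\succ0$, $P\succ0$, and an integer $1\le r\le n$.  Let
$\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of $A=A(P)$.  There are
$M=2^r$ prior means such that the corresponding regularized estimators with
kernel $P$ satisfy
\[
  \inf_{\widehat\theta}\sup_{\theta_0}
  \Bigl\{\mse(\widehat\theta)-\min_j\mse(\widehat\theta_j)\Bigr\}
  \ge\frac18\sum_{i\le r}\lambda_i,
\]
where the infimum is over all estimators.  For the same dictionary with uniform
weights, the regret of $\thetadom$ is at most $708\sum_{i\le r}\lambda_i$.
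\end{theorem}

\begin{proof}
Let $o_i$ be orthonormal eigenvectors of $A$, and put
$L=\sum_{i\le r}\lambda_i$.  For $\zeta\in\mathbb R^r$, write
$b(\zeta)=W\sum_{i\le r}\lambda_i^{-1/2}\zeta_io_i$.  Take as prior means the
vectors $b(\zeta)$ with $\zeta\in\{\pm\sqrt{2/\pi}\}^r$.

Draw $\theta_0=\theta'+b(\zeta)$, where $\theta'\sim\mathcal N(0,P)$ and
$\zeta\sim\mathcal N(0,I_r)$ are independent.  Then $y=y'+W^{-1}b(\zeta)$, with
$y'\sim\mathcal N(0,A^{-1})$ independent of $\zeta$.  The covariance of $y$ is
$C=A^{-1}+\sum_{i\le r}\lambda_i^{-1}o_io_i^\top$.  The posterior covariance of
$\theta_0$ is $W-W(WCW)^{-1}W=W-C^{-1}$.  Every estimator therefore has average
risk at least
\[
  \Tr W-\Tr C^{-1}=\Tr W-\Tr A+L/2 .
\]
The best candidate does at least as well as the one with prior mean
$b(\sqrt{2/\pi}\,\mathrm{sign}\,\zeta)$.  By \eqref{eq:mixrisk}, the average
risk of that choice is
\[
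  \Tr W-2\Tr A+\E\|Ay'\|^2
  +\sum_{i\le r}\lambda_i\,\E\bigl(|\zeta_i|-\sqrt{2/\pi}\bigr)^2
  =\Tr W-\Tr A+(1-2/\pi)L .
\]
The difference is $(2/\pi-1/2)L>L/8$.  For the last claim, note that
$m_j=333+\lceil30r\log2\rceil\le354r$ and apply \eqref{eq:main}.
\end{proof}

Since $\omega A(P)=A((P+W)/\omega-W)$ for $0<\omega\le1$, the theorem also
applies to mixtures with any such fixed weight.  The linear dependence on
$\omega$ in \eqref{eq:main} is therefore optimal as well.

\section{Scaled Kernel Special Case}

We now take zero prior means and $P=\eta K$.  The first result compares the
true risk of $\thetadom$ with the oracle criterion of \cite{chen2026}.  Suppose
that $n$ is fixed, $\Phi^\top\Phi/N\to\Sigma\succ0$, and $\theta_0\ne0$.  For
the scaled EB rule with kernel $K_j$ and limiting scale $\eta_j^\star$, that
criterion is
\[
  q_j^\star=\min_{\omega\in[0,1]}\{\omega^2B_j+\omega(V_j+H_j)\},
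\]
where
\[
  B_j=\frac{\sigma^4}{(\eta_j^\star)^2}\|\Sigma^{-1}K_j^{-1}\theta_0\|^2,
  \qquad
  V_j=-\frac{2\sigma^4}{\eta_j^\star}\Tr(\Sigma^{-1}K_j^{-1}\Sigma^{-1}),
\]
and the hyperparameter-estimation term satisfies $H_j\ge0$.

\begin{corollary}[Oracle bound at the XMSE scale]
\label{cor:xmse}
Build $\thetadom$ from the candidates $A_j=A(K_j)$.  Let $\rho_j$ be the
fraction of the trace of $\Sigma^{-1}K_j^{-1}\Sigma^{-1}$ that lies outside its
$m_j$ largest eigenvalues.  Then
\[
  \limsup_{N\to\infty}N^2\{\mse(\thetadom)-\mse(\thetaml)\}
  \le-\max_j\rho_j^2\frac{V_j^2}{4B_j}\le\min_j\rho_j^2q_j^\star .
\]
\end{corollary}

\begin{proof}
Since $NW\to\sigma^2\Sigma^{-1}$, we have
$N^2A_j\to\sigma^4\Sigma^{-1}K_j^{-1}\Sigma^{-1}$.  Also
$A_jy=W(K_j+W)^{-1}\thetaml$, so
$N^2\E\|A_jy\|^2\to\sigma^4\|\Sigma^{-1}K_j^{-1}\theta_0\|^2$.  Hence
$N^2\tau_j^2/\E\|A_jy\|^2\to\rho_j^2V_j^2/(4B_j)$, and \eqref{eq:gain} gives
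the first inequality.  The second holds because $H_j\ge0$ implies
$q_j^\star\ge-V_j^2/(4B_j)$.
\end{proof}

In finite samples the scale $\eta$ changes the shape of the correction, as do
other hyperparameters.  A finite dictionary still suffices to compete with all
their values.

\begin{corollary}[Continuous hyperparameters]
\label{cor:continuous}
Let $\kappa$ be the condition number of $W$.  Let $\mathcal K$ be a set of
positive definite kernels with condition numbers at most $\chi$.  Suppose that
$K_1,\ldots,K_{M_0}\in\mathcal K$ are such that each $K\in\mathcal K$ satisfies
$\|K_l^{-1}K-I\|\le1/(6n\kappa)$ for some $l$.  Then there is a dictionary of
size
\[
  M\le M_0\{2+12n\kappa\log(36n^2\kappa^2\chi)\}
\]
whose estimator $\thetadom$ satisfies \eqref{eq:main} for every candidate
$A(\eta K)$ with $K\in\mathcal K$ and $\eta>0$, with $m_j$ replaced by
$334+\lceil30\log M\rceil$.
\end{corollary}

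\begin{proof}
Put $\alpha=1/(6n)$.  For $P,P'\succ0$,
\begin{equation}
\label{eq:ratio}
  A(P')A(P)^{-1}-I=W(P'+W)^{-1}(P-P')W^{-1}.
\end{equation}
Since $0\prec W(P'+W)^{-1}P'=(W^{-1}+P'^{-1})^{-1}\preceq W$, the norm of
\eqref{eq:ratio} is at most $\kappa\|P'^{-1}P-I\|$.

For each $l$, take a grid of scales from
$\eta_-=\alpha/(\kappa\|K_l\|\|W^{-1}\|)$ to
$\eta_+=\|W\|\|K_l^{-1}\|/\alpha$, with consecutive ratios at most
$1+\alpha/\kappa$.  Give the resulting candidates uniform weights.  Their
number obeys the stated bound, because $\eta_+/\eta_-\le36n^2\kappa^2\chi$.

For every $\eta>0$ there are a grid point $\eta'$ and a number $c>0$ with
\[
  \|cA(\eta'K_l)A(\eta K_l)^{-1}-I\|\le\alpha .
\]
For $\eta_-\le\eta\le\eta_+$, take $c=1$ and the largest grid point
$\eta'\le\eta$.  For $\eta<\eta_-$, take $c=1$ and $\eta'=\eta_-$, and bound
\eqref{eq:ratio} by $\kappa\eta_-\|K_l\|\|W^{-1}\|$.  For $\eta>\eta_+$, take
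$\eta'=\eta_+$ and $c=\eta_+/\eta$, for which the matrix equals
$(c-1)W(\eta_+K_l+W)^{-1}$.

Let $A=A(\eta K)$.  By hypothesis, $\|A(\eta K_l)A^{-1}-I\|\le\alpha$ for some
$l$.  Hence some candidate satisfies $cA_j=(I+\Delta)A$ with
$\|\Delta\|\le3\alpha=1/(2n)$.  Let $\lambda_i$ be the ordered eigenvalues of
$A$, and put $m=333+\lceil30\log M\rceil$.  Then
\[
  \frac{\tau_j}{(\E\|A_jy\|^2)^{1/2}}
  \ge\Bigl(1-\frac1n\Bigr)\frac{\sum_{i>m}\lambda_i}{(\E\|Ay\|^2)^{1/2}}
  \ge\frac{\sum_{i>m+1}\lambda_i}{(\E\|Ay\|^2)^{1/2}} .
\]
Insert this in \eqref{eq:gain} and finish as in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[The tuned/correlated kernel]
The kernel $K[k,l]=\gamma^{\max(k,l)}$ factors as $SDS^\top$.  Here $S$ is the
upper triangular matrix of ones, and $D$ is diagonal with entries
$\gamma^i(1-\gamma)$ for $i<n$ and last entry $\gamma^n$.  We have $\|S\|\le n$
and $\|S^{-1}\|\le2$.  On a compact interval of $\gamma$ in $(0,1)$, the
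logarithms of these diagonal entries, and their derivatives, are $O(n)$.  Thus
$M_0=O(n^3\kappa)$ and $\log\chi=O(n)$.  One estimator is therefore never worse
than ML and is within $O(\|W\|\log(2n\kappa))$ of the best scale, decay rate,
and mixing weight in $[0,1]$.
\end{remark}

\begin{remark}[Unknown noise variance]
Suppose that $N>n$ and that the candidates are $\thetaml-A_j^0\Phi^\top Y$ with
known matrices $A_j^0$.  Rescaling the $A_j$ does not change the field $v$, and
$v$ is homogeneous of degree $-1$.  Hence
$\thetadom=\thetaml-\sigma^2v(\Phi^\top Y)$, with $v$ free of $\sigma^2$.
Replace $\sigma^2$ by $\widehat\sigma^2=\|Y-\Phi\thetaml\|^2/(N-n+2)$, as in
\cite{james1961}.  The ratio $\widehat\sigma^2/\sigma^2$ is independent of $y$,
and its first two moments both equal $(N-n)/(N-n+2)$.  The improvement over ML
is multiplied by exactly this factor, so domination is preserved.
\end{remark}

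\section{Limitations and Future Work}

The constants in $m_j$ were chosen to keep the proof short, and they are large.
The estimator reduces to ML when $n\le333$.  It is guaranteed to retain most of
a candidate's benefit only when the leading $m_j$ singular values carry a small
part of their total.  The results thus identify what is attainable and at what
order.  A version tuned for short impulse responses would need sharper
constants, and no numerical study is reported here.

Theorem~\ref{thm:lower} holds for every design and kernel, but it uses a least
favorable set of prior means.  Particular dictionaries can be easier.  For
example, ordered smoothers can be aggregated without a logarithm when
domination is not required \cite{bellec2020}, and we do not claim that the
logarithm in Corollary~\ref{cor:continuous} is always needed.

The guarantees concern risk under Gaussian noise, whereas \cite{bellec2018}
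also controls the realized loss with high probability.  The finite-sample
benchmark is the best fixed hyperparameter for the true system.  Finally, we
replace the plug-in rule of \cite{chen2026} by a different estimator and do not
compute the XMSE of that rule.

\section{Conclusion}

Adapting to the best of many regularized estimators does not require accepting
any loss relative to ML.  For every finite affine dictionary, one closed-form
estimator is exactly minimax and competes with every mixture of a candidate
with ML.  Its price is the sum of logarithmically many leading singular values
of the comparator's correction, and no estimator can improve this order in
general.

\begin{thebibliography}{99}

\bibitem{pillonetto2022}
G. Pillonetto, T. Chen, A. Chiuso, G. De Nicolao, and L. Ljung.
\emph{Regularized System Identification: Learning Dynamic Models from Data}.
Springer, 2022.

\bibitem{ju2026xmse}
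Y. Ju, T. Chen, B. Wahlberg, and H. Hjalmarsson.
Excess mean squared error of empirical Bayes estimators.
\emph{IEEE Transactions on Automatic Control}, 2026.
doi: 10.1109/TAC.2026.3685569.

\bibitem{chen2026}
M. Chen and J. Zheng.
XMSE-aware adaptive empirical Bayes estimation.
arXiv:2606.26975, 2026.

\bibitem{james1961}
W. James and C. Stein.
Estimation with quadratic loss.
In \emph{Proceedings of the Fourth Berkeley Symposium on Mathematical
Statistics and Probability}, volume 1, pages 361--379, 1961.

\bibitem{stein1981}
C. M. Stein.
Estimation of the mean of a multivariate normal distribution.
\emph{The Annals of Statistics}, 9(6):1135--1151, 1981.

\bibitem{berger1982}
J. O. Berger.
Selecting a minimax estimator of a multivariate normal mean.
\emph{The Annals of Statistics}, 10(1):81--92, 1982.

\bibitem{tan2015}
Z. Tan.
Improved minimax estimation of a multivariate normal mean under
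heteroscedasticity.
\emph{Bernoulli}, 21(1):574--603, 2015.

\bibitem{george1986}
E. I. George.
Minimax multiple shrinkage estimation.
\emph{The Annals of Statistics}, 14(1):188--205, 1986.

\bibitem{hansen2014}
B. E. Hansen.
Model averaging, asymptotic risk, and regressor groups.
\emph{Quantitative Economics}, 5(3):495--530, 2014.

\bibitem{zhang2016}
X. Zhang, A. Ullah, and S. Zhao.
On the dominance of Mallows model averaging estimator over ordinary least
squares estimator.
\emph{Economics Letters}, 142:69--73, 2016.

\bibitem{tsybakov2003}
A. B. Tsybakov.
Optimal rates of aggregation.
In \emph{Learning Theory and Kernel Machines}, pages 303--313. Springer, 2003.

\bibitem{leung2006}
G. Leung and A. R. Barron.
Information theory and mixing least-squares regressions.
\emph{IEEE Transactions on Information Theory}, 52(8):3396--3410, 2006.

\bibitem{dalalyan2012}
A. S. Dalalyan and J. Salmon.
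Sharp oracle inequalities for aggregation of affine estimators.
\emph{The Annals of Statistics}, 40(4):2327--2355, 2012.

\bibitem{bellec2018}
P. C. Bellec.
Optimal bounds for aggregation of affine estimators.
\emph{The Annals of Statistics}, 46(1):30--59, 2018.

\bibitem{bellec2020}
P. C. Bellec and D. Yang.
The cost-free nature of optimally tuning Tikhonov regularizers and other
ordered smoothers.
In \emph{Proceedings of the 37th International Conference on Machine
Learning}, 2020.

\bibitem{peng2026}
J. Peng.
Optimal rates for aggregation of affine estimators.
arXiv:2609.07166, 2026.

\bibitem{ju2026bayes}
Y. Ju, Y. Wang, J. He, B. Wahlberg, and H. Hjalmarsson.
Bayes estimators with performance comparable to empirical Bayes estimators and
improved local robustness.
arXiv:2609.06696, 2026.

\bibitem{bubeck2017}
S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh.
Online auctions and multi-scale online learning.
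In \emph{Proceedings of the ACM Conference on Economics and Computation}, 2017.

\bibitem{foster2017}
D. J. Foster, S. Kale, M. Mohri, and K. Sridharan.
Parameter-free online learning via model selection.
In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem{bosi2008}
R. Bosi, J. Dolbeault, and M. J. Esteban.
Estimates for the optimal constants in multipolar Hardy inequalities for
Schr\"odinger and Dirac operators.
\emph{Communications on Pure and Applied Analysis}, 7(3):533--562, 2008.

\end{thebibliography}
\end{document}
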